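# EXACT HIGH-DIMENSIONAL RATES FOR SOLVING VARIATIONAL INEQUALITIES THROUGH SUBPROBLEMS OF SMALLER SKEWNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-backward splitting replaces a variational inequality by subproblems over the same convex set whose mappings are symmetric, or at least less asymmetric. We determine the best worst-case rate of any such scheme in high dimension, when the mapping is known and the set is accessible only through the subproblems. The mapping is $\mu H$ plus a monotone, $\kappa$-Lipschitz mapping, where $H$ gives the metric and $\tan\theta=\kappa/\mu$. A subproblem may be any strongly monotone, locally Lipschitz variational inequality whose Jacobians have skewness at most $\tan\varphi$, where $0\le\varphi<\theta$. It may also be the global minimization of any lower semicontinuous function. For $\mu>0$ the optimal error factor per round is
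$$\sin\tfrac12(\theta-\varphi)\big/\cos\tfrac12(\theta+\varphi).$$
For $\mu=0$ the optimal gap after $N$ rounds, for sets in the unit ball, is $\kappa(1-\sin\varphi)/(2N\cos\varphi)$. An explicit iteration with one subproblem per round guarantees these values in every dimension. As the dimension grows with $N$ fixed, they cannot be improved by randomization, by subexponentially many subproblems per round, or by quantum queries, even for a linear mapping.

**Key words.** Forward-backward splitting, variational inequalities, skewness, asymmetric implementations, oracle complexity, parallel algorithms, concentration of measure

**AMS subject classifications.** 90C33, 90C60, 47H05, 65K15

## 1. INTRODUCTION.

Given a nonempty, compact, convex set $C\subset\mathbb R^n$ and a monotone mapping $F$, the variational inequality $\mathrm{VI}(F,C)$ asks for a point
$$\bar x\in C\quad\text{with}\quad \langle F(\bar x),x-\bar x\rangle\ge0\quad\text{for all } x\in C. \tag{1.1}$$
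If $F$ is a gradient, one minimization over $C$ solves it. Otherwise a long-standing strategy is to solve a sequence of more tractable problems over $C$, leaving the structure of that set to a specialized solver. Projection algorithms [1], the PIES algorithm [2] and the auxiliary problem principle [3] use minimization subproblems. Linearization and matrix splitting methods [4] keep part of the asymmetry of $F$ in the subproblems. Our subject is the best rate this strategy can deliver.

The starting point is the analysis of Chen and Rockafellar [5]. They fix a symmetric, positive definite matrix $H$, write $F=\mu H+B$ with $B$ monotone, and use a Lipschitz constant $\kappa$ for the residual mapping $B$. With $\tan\theta=\kappa/\mu$, their optimized contraction factor is $\sin\theta$. For an affine mapping whose matrix $M$ has positive definite symmetric part $M_s$ and antisymmetric part $M_a$, the choice $H=M_s$ makes $\tan\theta$ equal to
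$$\operatorname{skew}(M)=\|M_s^{-1/2}M_aM_s^{-1/2}\|. \tag{1.2}$$
They relate this to the observation of Marcotte and Guélat [6] that more asymmetric problems are harder in practice. They also show that an asymmetric implementation matrix amounts to moving an antisymmetric term into the backward step.

Two questions arise. Is the dependence on skewness inherent, or could variable metrics and nonlinear subproblems remove it? And how much can be gained by admitting a given amount of asymmetry into the backward step?

We answer both exactly, in the limit of high dimension. A method is given complete knowledge of $F$ and unlimited computing power, but it learns about $C$ only by posing subproblems. These may be nonlinear variational inequalities of skewness at most $\tan\varphi$, with $\varphi<\theta$, or arbitrary global minimizations; Section 2 has the precise conditions. When $\mu>0$, the optimal factor per round is
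$$\rho=\frac{\sin\frac12(\theta-\varphi)}{\cos\frac12(\theta+\varphi)}. \tag{1.3}$$
In terms of the skewness $s=\tan\theta$ of the problem and the skewness $s'=\tan\varphi$ of the subproblems,
$$\rho=\tanh\tfrac12\big(\operatorname{arsinh}s-\operatorname{arsinh}s'\big).$$
For large $s$ and fixed $s'$, reducing the error by a factor $e$ therefore costs about $s/(s'+\sqrt{1+s'^2})$ rounds. The lower bound holds even if each round contains a number of randomly chosen subproblems that is exponential in the dimension, with a small enough exponent. For $\varphi=0$, such a round of exact nonconvex minimizations is worth no more, in the worst case, than one projection.

Some of the values in the symmetric case are familiar as upper bounds. Iteration counts of order $s$ come from extragradient and reflection methods [7], [8], [9], and the factor $\tan(\theta/2)$ occurs in Widlund's method for linear equations [10]. Gaps of order $1/N$ for $\mu=0$ were obtained by Nemirovski [11] and by Monteiro and Svaiter [12]. Asymmetric backward steps followed by a correction appear in the work of Latafat and Patrinos [13] and Giselsson [14]. Our iteration is of that kind and extends Tseng's [8]. Its role is to show that the lower bounds are exact for every $\varphi$.

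Existing lower bounds concern more restricted access to the problem. In [15], [16], [17], [18] the cost lies in evaluating an unknown mapping or matrix. Zhang, Hong and Zhang [19] and Park and Ryu [20] allow proximal steps, and the latter obtain exact constants, but the metric is fixed. Hazan and Koren [21] study games with an unknown payoff matrix and best-response oracles. We know of no published bound that lets a method design arbitrary subproblems from a known $F$. Such a bound has to detect asymmetry, because the single subproblem $\mathrm{VI}(F,C)$ would finish the task.

Our proof hides a chain of constraints in random directions. This device goes back to Nemirovski [22]; see also Woodworth and Srebro [23] and, for quantum queries, Garg, Kothari, Netrapalli and Sherif [24]. Their arguments use the fact that a query point is chosen independently of the next hidden direction. The solution of a subproblem has no such independence, since it depends on all the constraints at once.

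The main new step, Theorem 4.2, overcomes this. It shows that when a random constraint is added, the solution is very unlikely to turn away from the constraint normal by appreciably more than $\varphi$ in the associated plane of rotation. The estimate involves no bound on the size or conditioning of the subproblem. It also applies to any selection rule without revealed-preference cycles of length $m$, with angle $\pi/m$. The exclusion of cycles is Houthakker's idea [25], and links between cycle length and matrix asymmetry were found by Asplund [26] and Shafer [27].

Section 2 describes the subproblems and methods, and Section 3 gives the optimal iteration. Section 4 treats one random constraint. The lower bounds follow in Section 5 and are extended to quantum queries in Section 6. They require a dimension that is large in relation to the number of rounds and the accuracy. They say nothing about methods that use an explicit description of $C$, or about special classes of sets such as products.

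## 2. SUBPROBLEMS AND METHODS.

Write $\|x\|_H=\langle x,Hx\rangle^{1/2}$. The upper bounds will be proved under the following conditions. They follow [5], except that $\mu=0$ is allowed and $F$ must be defined on the whole space.

**Basic Assumptions (A).** *The matrix $H$ is symmetric and positive definite, $\mu\ge0$ and $\kappa>0$. The mapping $F$ equals $\mu H+B$, where $B:\mathbb R^n\to\mathbb R^n$ is monotone and has Lipschitz constant $\kappa$ from $\|\cdot\|_H$ to $\|\cdot\|_{H^{-1}}$. The set $C$ is nonempty, closed, convex and contained in the unit ball of $\|\cdot\|_H$.*

Throughout, $\theta\in(0,\pi/2]$ is defined by $\cot\theta=\mu/\kappa$, an angle $\varphi\in[0,\theta)$ is fixed, and $\rho$ is given by (1.3).

A positive definite matrix $Z$, not necessarily symmetric, has $\operatorname{skew}(Z)\le\tan\varphi$ exactly when
$$\cos\varphi\,\big[\langle b,Za\rangle-\langle a,Zb\rangle\big]\le\sin\varphi\,\big[\langle a,Za\rangle+\langle b,Zb\rangle\big]\quad\text{for all }a,b. \tag{2.1}$$
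This condition is preserved by averaging, by congruence, and by adding a symmetric, positive semidefinite matrix. Substituting $Z^{-1}b$ for $a$ and $Z^{-1}a$ for $b$ shows that it is also preserved by inversion.

We identify a subproblem with its *rule*, the mapping $Q$ that assigns a point $Q(K)\in K$ to each nonempty, compact, convex set $K$. A rule has *no cycles of length $m$* if
$$Q(K_j)\in K_{j+1}\ \text{ for all } j\in\mathbb Z/m\mathbb Z\quad\Longrightarrow\quad Q(K_1)=\dots=Q(K_m). \tag{2.2}$$
Since sets may be repeated, this excludes shorter cycles too. For $m=\infty$ we mean that (2.2) holds for every finite length, and we put $\pi/\infty=0$.

**Definition 2.1 (admissible rules).** *A rule $Q$ is admissible if it is of one of the following types.*

(V) *$Q(K)$ is the solution of $\mathrm{VI}(G,K)$, where $G:\mathbb R^n\to\mathbb R^n$ is strongly monotone and locally Lipschitz, and $\operatorname{skew}(\nabla G(x))\le\tan\varphi$ for almost every $x$.*

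(P) *$Q$ has no cycles of length $m$, for some $m\le\infty$ with $\pi/m\le\varphi$.*

Type (V) covers forward-backward steps with variable, asymmetric or nonlinear implementations, subject to the bound on skewness. There is no restriction on the Lipschitz constants or the modulus of monotonicity of $G$. Type (P) needs neither monotonicity nor continuity.

**Proposition 2.2 (examples and consistency).**

(a) *Let $f:\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous. The rule selecting the lexicographically first global minimizer of $f$ on $K$ is of type* (P) *for every $\varphi\ge0$.*

(b) *Let $G$ be continuous and strictly $m$-cyclically monotone, meaning that $\sum_{j\in\mathbb Z/m\mathbb Z}\langle G(x_j),x_{j-1}-x_j\rangle<0$ unless all the $x_j$ coincide. Then the rule solving $\mathrm{VI}(G,K)$ has no cycles of length $m$.*

(c) *If $Q$ is admissible and $Q(K)\in K'\subset K$, then $Q(K')=Q(K)$.*

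**Proof.** In (a), $Q(K)$ is the least point of $K$ in a total order that does not depend on $K$. Along a cycle each selected point is no greater than the preceding one, so all are equal. In (b), the points $x_j=Q(K_j)$ of a cycle make every term of the sum nonnegative. For type (V), statement (c) follows from uniqueness of solutions. For type (P) it is (2.2) for the pair $K,K'$. □

Part (a) includes projections in any metric, linear minimization, membership tests, and minimization with extra trust-region or integer constraints. A solver that promises only to return some minimizer might break ties lexicographically, so the lower bounds apply to it as well.

An *$(N,q)$-method* knows $F$ and $H$, and knows that $C$ lies in the unit ball. It works in $N\ge1$ rounds. In each round it chooses at most $q$ admissible rules, on the basis of earlier answers and a random seed, and receives $Q(C)$ for each of them. It then outputs a point $z$. Rules and methods are assumed measurable. For $\mu>0$ we assess $z$ by $\|z-\bar x\|_H$. For $\mu=0$ we require $z\in C$ and use
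$$\operatorname{gap}(z)=\max_{y\in C}\,\langle F(y),z-y\rangle .$$

Admissibility is unaffected by linear changes of variables. Multiplying $F$ by a positive number leaves solutions unchanged and scales the gap. In the formulas and proofs below we therefore normalize to
$$H=I,\qquad \mu=\cos\theta,\qquad\kappa=\sin\theta. \tag{2.3}$$

## 3. AN OPTIMAL SPLITTING ITERATION.

The iteration evaluates $B$ partway between the old point and the new one, going as far as the bound on skewness permits. Under (2.3), put
$$c=\frac{\sin\varphi}{\sin\theta},\qquad\beta=\frac{\cos\varphi}{1+\cos(\theta+\varphi)}.$$
Given $z_{k-1}$, let $x_k$ solve $\mathrm{VI}(G_k,C)$ for
$$G_k(x)=\mu z_{k-1}+B\big(z_{k-1}+c[x-z_{k-1}]\big)+(\cos\varphi)[x-z_{k-1}]. \tag{3.1}$$
With $\Delta_k=x_k-z_{k-1}$, set
$$z_k=z_{k-1}+\beta\big[(\cos\varphi+\cos\theta)\Delta_k-B(x_k)+B(z_{k-1}+c\Delta_k)\big]. \tag{3.2}$$
For affine $F$, (3.1) is a forward-backward step with an implementation matrix that is in general asymmetric. For $\varphi=0$ it is a projection step. If also $\mu=0$, the iteration is Tseng's [8].

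**Theorem 3.1 (global rates).** *Under* (A), *the subproblems (3.1) are of type* (V). *Start from $z_0=0$. If $\mu>0$, then*
$$\|z_k-\bar x\|_H\le\rho\,\|z_{k-1}-\bar x\|_H,\qquad\text{so that}\qquad\|z_N-\bar x\|_H\le\rho^N. \tag{3.3}$$
*If $\mu=0$, then $\hat x_N=(x_1+\dots+x_N)/N$ lies in $C$ and*
$$\operatorname{gap}(\hat x_N)\le\frac{\kappa(1-\sin\varphi)}{2N\cos\varphi}. \tag{3.4}$$

**Proof.** The mapping $G_k$ is Lipschitz and strongly monotone. Where its Jacobian exists, the symmetric part is at least $(\cos\varphi)I$ and the antisymmetric part has norm at most $c\kappa=\sin\varphi$. This verifies (V).

Write $z,x,\Delta$ for $z_{k-1},x_k,\Delta_k$, and put
$$D=B(x)-B(z+c\Delta),\qquad g=(\cos\varphi+\mu)\Delta-D.$$
Thus $z_k=z+\beta g$. The two arguments of $B$ differ by $(1-c)\Delta$, so
$$\langle D,\Delta\rangle\ge0,\qquad\|D\|\le(\sin\theta-\sin\varphi)\|\Delta\|.$$
Take any $y\in C$ and let $e=z-y$. We have $\langle G_k(x),x-y\rangle\le0$ and $F(x)-G_k(x)=D-(\cos\varphi-\mu)\Delta$. Monotonicity of $B$ then gives
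$$\begin{aligned}\langle F(y),x-y\rangle&\le\langle F(x)-G_k(x),e+\Delta\rangle-\mu\|e+\Delta\|^2\\&=-\mu\|e\|^2-\langle g,e\rangle-\big[\cos\varphi\,\|\Delta\|^2-\langle D,\Delta\rangle\big].\end{aligned}\tag{3.5}$$
Next,
$$\|g\|^2\le2\big[1+\cos(\theta+\varphi)\big]\|\Delta\|^2-2(\cos\varphi+\cos\theta)\langle D,\Delta\rangle .$$
Also $\beta(\cos\varphi+\cos\theta)\ge1$, this being equivalent to $\sin\theta\sin\varphi\ge\sin^2\varphi$. Hence
$$\beta\|g\|^2\le2\big[\cos\varphi\,\|\Delta\|^2-\langle D,\Delta\rangle\big]. \tag{3.6}$$
Expanding $\|e+\beta g\|^2$ and using (3.5) and (3.6), we obtain
$$\|z_k-y\|^2\le(1-2\beta\mu)\|z_{k-1}-y\|^2-2\beta\langle F(y),x_k-y\rangle. \tag{3.7}$$

The identity $\cos\theta\cos\varphi=\cos^2\frac12(\theta+\varphi)-\sin^2\frac12(\theta-\varphi)$ shows that $1-2\beta\mu=\rho^2$. Taking $y=\bar x$ proves (3.3). For $\mu=0$, summing (3.7) gives $\langle F(y),\hat x_N-y\rangle\le1/(2\beta N)$. In that case $\beta=\cos\varphi/(1-\sin\varphi)$, which proves (3.4). □

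In particular, (3.3) holds for every affine mapping with positive definite matrix $M$, with $H=M_s$ and $\tan\theta=\operatorname{skew}(M)>\tan\varphi$.

## 4. RESPONSE TO A RANDOM CONSTRAINT.

Let $W\subset\mathbb R^n$ be a subspace of real dimension $\nu$. Suppose it carries an orthogonal transformation whose square is $-I$, which we write as multiplication by $i$. Inner products remain real, so $\langle w,\zeta w\rangle=\|w\|^2\operatorname{Re}\zeta$ for $w\in W$ and $\zeta\in\mathbb C$. Put
$$Uw=ie^{i\varphi}w.$$
In the plane of $w$ and $iw$, the inequality $\langle Uw,x\rangle\le0$ says that $\langle iw,x\rangle\le\tan\varphi\,\langle w,x\rangle$.

Let $w$ be uniformly distributed on the unit sphere of $W$. We use Lévy's inequality [28, Thm. 14.1.1]: if a subset $S$ of the sphere has probability at least $\frac12$, then $\Pr\{\operatorname{dist}(w,S)\ge t\}\le2e^{-\nu t^2/2}$. Applied to a hemisphere, it gives
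$$\Pr\{\langle w,x\rangle>\delta\}\le2e^{-\nu\delta^2/2}\qquad\text{when }\|x\|\le1. \tag{4.1}$$
It also gives
$$\Pr(S)>2e^{-\nu t^2/8}\quad\Longrightarrow\quad\Pr\{\operatorname{dist}(w,S)\ge t\}\le2e^{-\nu t^2/8}. \tag{4.2}$$
Indeed, the set $\{\operatorname{dist}(w,S)\ge t/2\}$ has probability less than $\frac12$, since otherwise Lévy's inequality would contradict the hypothesis. Applying the inequality to its complement yields (4.2).

The bound on skewness enters through the following fact.

**Proposition 4.1 (circulation estimate).** *Let $G$ be as in* (V), *and let $K$ be nonempty, compact and convex. Let $X(u)$ be the solution of $\mathrm{VI}(G-u,K)$. Then $X$ is monotone and Lipschitz, and*
$$\int_0^{2\pi}\big\langle Ue^{i\alpha}v,\;X(u_0+e^{i\alpha}v)\big\rangle\,d\alpha\le0\qquad\text{for all }u_0\in\mathbb R^n,\ v\in W. \tag{4.3}$$

**Proof.** Let $\mu_G>0$ be a modulus of strong monotonicity for $G$. Adding the two variational inequalities gives $\langle u-u',X(u)-X(u')\rangle\ge\mu_G\|X(u)-X(u')\|^2$. This proves the first assertions.

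Consider first, in place of $X$, a smooth mapping whose Jacobian $Z$ satisfies (2.1) everywhere. Define a vector field in the $(a,b)$-plane by taking the inner products of $v$ and $iv$ with its value at $u_0+av+b\,iv$. The integral in (4.3) is $\cos\varphi$ times the circulation of this field around the unit circle, minus $\sin\varphi$ times its outward flux. By Green's theorem it equals the integral over the unit disk of
$$\cos\varphi\,\big[\langle iv,Zv\rangle-\langle v,Z(iv)\rangle\big]-\sin\varphi\,\big[\langle v,Zv\rangle+\langle iv,Z(iv)\rangle\big],$$
which is nonpositive.

It remains to approximate $X$. Let $\psi=\operatorname{dist}(\cdot,K)^2$, a convex function with 2-Lipschitz gradient. Let $T_j$ be the convolution of $G+j\nabla\psi$ with a smooth probability density supported in the ball of radius $j^{-2}$. Then $T_j$ is smooth and strongly monotone with modulus $\mu_G$, and its Jacobians satisfy (2.1). Its inverse $X_j$ is therefore smooth and $\mu_G^{-1}$-Lipschitz, with Jacobians satisfying (2.1). So $X_j$ obeys (4.3).

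On bounded sets, $T_j-G-j\nabla\psi\to0$ uniformly. Fix $u$ and let $x_j=X_j(u)$. Since $T_j$ stays bounded at any point of $K$, strong monotonicity shows that the $x_j$ are bounded. Hence
$$j\nabla\psi(x_j)=u-G(x_j)+o(1),$$
and consequently $\operatorname{dist}(x_j,K)\to0$. For $x'\in K$ we have $\langle\nabla\psi(x_j),x'-x_j\rangle\le0$. Every cluster point of $(x_j)$ thus solves $\mathrm{VI}(G-u,K)$. So $X_j\to X$ pointwise, and by the common Lipschitz bound the convergence is uniform on compact sets. This proves (4.3). □

**Theorem 4.2 (bound on turning).** *Let $K$ be a compact, convex subset of the unit ball and let $\ell$ be an affine function. Suppose that for every unit vector $w\in W$ some $x\in K$ has $\langle w,x\rangle>\ell(x)$. Put*
$$K(w)=\{x\in K\mid\langle w,x\rangle\ge\ell(x)\}.$$
*Then for every admissible rule $Q$ and every $\delta\in(0,1)$,*
$$\Pr\big\{\langle Uw,Q(K(w))\rangle>\delta\big\}\le\frac{32}{\delta}\exp\Big(-\frac{\nu\delta^4}{26000}\Big). \tag{4.4}$$

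**Proof.** Write $x(w)=Q(K(w))$, and set
$$t=\delta^2/56,\qquad p=2e^{-\nu t^2/8}.$$
It suffices to bound the probability by $16p/\delta$. We may assume $p<\delta/16$.

*Rules of type* (P). Suppose $Q$ has no cycles of length $l$, where $2\le l\le14/\delta$. We claim that
$$S_l=\big\{w\mid\langle ie^{i\pi/l}w,x(w)\rangle>\delta/4\big\}\quad\text{has probability at most } lp. \tag{4.5}$$
Suppose not. Since $lp<1$, (4.2) and rotational invariance provide a unit vector $w$ such that each of the $l$ points $u_j=e^{2\pi ij/l}w$ lies within $t$ of a point $v_j\in S_l$. The points $x_j=x(v_j)$ satisfy
$$\langle ie^{i\pi/l}u_j,x_j\rangle>\delta/4-t\ge\delta/8. \tag{4.6}$$
Now $u_{j+1}-u_j=2\sin(\pi/l)\,ie^{i\pi/l}u_j$ and $\sin(\pi/l)\ge2/l$. Therefore
$$\langle v_{j+1}-v_j,x_j\rangle\ge\frac{\delta}{2l}-2t\ge0.$$
This shows that $x_j\in K(v_{j+1})$ for all $j$ modulo $l$. By (2.2) the points $x_j$ coincide. But then the left sides of (4.6) sum to zero, because $\sum_ju_j=0$. This contradiction proves (4.5).

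Let $m$ be as in (P). Take $l=\min\{m,\lceil4\pi/\delta\rceil\}$ and $\varphi'=\max\{\varphi,\pi/l\}$. Then $3\le l\le14/\delta$ and $0\le\varphi'-\varphi\le\delta/4$. Since $\pi/l\le\varphi'<\pi/2$, the number $e^{i\varphi'}$ is a linear combination of $e^{i\pi/l}$ and $e^{i\pi/2}$ with coefficients in $[0,1]$. Outside $S_l\cup S_2$ we thus have $\langle Uw,x(w)\rangle\le3\delta/4$. That union has probability at most $(l+2)p\le16p/\delta$.

*Rules of type* (V). Take $X$ from Proposition 4.1. For $v\in W$ let $\sigma_v(x)=\langle v,x\rangle-\ell(x)$, an affine function with gradient $v-\nabla\ell$. For a unit vector $w$, let $\lambda(w)$ be the least $\lambda\ge0$ such that
$$\sigma_w\big(X(\lambda[w-\nabla\ell])\big)\ge0.$$
To see that such values exist, take $x'\in K$ with $\sigma_w(x')>0$. The point $x=X(\lambda[w-\nabla\ell])$ satisfies $\lambda[\sigma_w(x')-\sigma_w(x)]\le\langle G(x),x'-x\rangle$, and the right side is bounded independently of $\lambda$.

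By continuity of $X$, the least value is attained and is a lower semicontinuous function of $w$. The defining inequality is an equality when $\lambda(w)>0$. Thus $\lambda(w)$ is a Lagrange multiplier for the added constraint:
$$x(w)=X\big(\lambda(w)[w-\nabla\ell]\big),\qquad\lambda(w)\,\sigma_w(x(w))=0. \tag{4.7}$$

Where $\lambda(w)=0$, the answer is the fixed point $X(0)$. By (4.1), this part of the event in (4.4) has probability at most $p$. Let $S$ be the part where $\lambda(w)>0$. It is enough to show that $\Pr(S)\le2p$.

Suppose otherwise, and let $\bar\lambda>0$ be a median of $\lambda$ on $S$. The sets
$$S^+=\{w\in S\mid\lambda(w)\ge\bar\lambda\},\qquad S^-=\{w\in S\mid\lambda(w)\le\bar\lambda\}$$
both have probability greater than $p$. By (4.2), with probability at least $1-2p$ the vector $w$ lies within $t$ of some $w^+\in S^+$ and of some $w^-\in S^-$. For every $w$ define
$$v=w+\tfrac\delta4Uw,\qquad y=X(\bar\lambda[v-\nabla\ell]).$$
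We show that $\langle Uv,y\rangle>\delta/2$ whenever $w^+$ and $w^-$ exist.

Put $x^\pm=x(w^\pm)$ and $r^\pm=\lambda(w^\pm)/\bar\lambda$, so that $r^+\ge1\ge r^->0$. Monotonicity of $X$ and (4.7) give
$$\sigma_v(y)-\sigma_v(x^\pm)\ \ge\ r^\pm\sigma_{w^\pm}(y)\ \ge\ r^\pm\big[\sigma_w(y)-t\big].$$
Choose the upper sign if $\sigma_w(y)\ge t$ and the lower sign otherwise. Either way, the last expression is at least $\sigma_w(y)-t$. For the chosen sign,
$$\tfrac\delta4\langle Uw,y\rangle=\sigma_v(y)-\sigma_w(y)\ge\sigma_v(x^\pm)-t.$$
Since $\sigma_{w^\pm}(x^\pm)=0$ and $w^\pm\in S$, we also have
$$\sigma_v(x^\pm)=\langle w-w^\pm,x^\pm\rangle+\tfrac\delta4\langle Uw,x^\pm\rangle\ge-t+\tfrac\delta4(\delta-t).$$
Together with $\|v-w\|=\delta/4$, these estimates yield
$$\langle Uv,y\rangle\ge\delta-t-\frac{8t}{\delta}-\frac\delta4>\frac\delta2 .$$

For the remaining $w$ we have $\langle Uv,y\rangle\ge-5/4$. Hence
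$$\mathbb E\,\langle Uv,y\rangle\ge\frac\delta2-2p\Big(\frac\delta2+\frac54\Big)>0.$$
However, the distribution of $v$ is invariant under multiplication by $e^{i\alpha}$. Applying (4.3) to the vector $\bar\lambda v$, with $u_0=-\bar\lambda\nabla\ell$, shows that the same expectation is nonpositive. This contradiction completes the proof. □

The multipliers $\lambda(w)$ may vary over arbitrarily many orders of magnitude. The comparison with one multiplier on each side of the median is what makes (4.4) uniform over all subproblems.

## 5. EXACT LOWER BOUNDS.

Linear mappings suffice for the lower bounds, and any linear mapping with enough skew directions will serve.

**Assumptions (B).** *The mapping is $F(x)=Mx$ with $M=\mu H+A$, where $H,\mu,\kappa$ are as in* (A) *and $A$ is antisymmetric. For some even integer $d\ge2N+2$, the matrix $H^{-1/2}AH^{-1/2}$ has at least $2d$ singular values, counted with multiplicity, that are no smaller than $\kappa$.*

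If the largest singular value equals $\kappa$, the mapping satisfies (A) as well.

Adopt the normalization (2.3). By the normal form of an antisymmetric matrix, there are orthonormal vectors $e_j,e_j'$, $1\le j\le d$, with $Ae_j=-\kappa_je_j'$, $Ae_j'=\kappa_je_j$ and $\kappa_j\ge\kappa$. For $j\le d/2$ put
$$f_j=(\kappa/\kappa_j)\,e_j'+\sqrt{1-\kappa^2/\kappa_j^2}\;e_{j+d/2}.$$
Let $E$ be the $d$-dimensional span of the vectors $e_j,f_j$ with $j\le d/2$. Define multiplication by $i$ on $E$ by $ie_j=f_j$ and $if_j=-e_j$. Then
$$\langle Mx,x'\rangle=\langle e^{-i\theta}x,x'\rangle\qquad\text{for all }x,x'\in E. \tag{5.1}$$

Our sets will lie in $E$. It is convenient to place them in a ball of radius $R$. Since $F$ is linear, rescaling to the unit ball divides errors by $R$ and gaps by $R^2$.

Choose $w_1,\dots,w_{N+1}$ successively, each uniformly among the unit vectors of $E$ orthogonal to the complex span of its predecessors. For a parameter $\Gamma\ge1$ define
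$$\begin{aligned}h_1(x)&=\cos\varphi-\langle w_1,x\rangle,\\ h_k(x)&=\langle Uw_{k-1},x\rangle-\langle w_k,x\rangle\qquad(2\le k\le N),\\ h_{N+1}(x)&=\langle Uw_N,x\rangle-\Gamma\langle w_{N+1},x\rangle.\end{aligned}$$
For $\delta\in(0,1)$ put $\eta=2\Gamma R\delta$ and
$$C_k=\{x\in E\mid\|x\|\le R,\ \ h_j(x)\le\eta\text{ for }j\le k\},\qquad C=C_{N+1}. \tag{5.2}$$
The set $C_k$ depends only on $w_1,\dots,w_k$. Finally, let
$$P_\delta=\Big(\frac{32}\delta+4N\Big)\exp\Big(-\frac{(d-2N)\delta^4}{26000}\Big). \tag{5.3}$$
Call a random point *uninformed* if it is conditionally independent of $w_{N+1}$ given $w_1,\dots,w_N$.

**Proposition 5.1 (one constraint per round).** *Suppose that for every choice of the vectors $w_k$ there is a point of $E$, of norm at most $R$, at which all the $h_k$ vanish. Then every admissible rule satisfies*
$$\Pr\{Q(C)\ne Q(C_k)\mid w_1,\dots,w_{k-1}\}\le P_\delta\qquad(1\le k\le N). \tag{5.4}$$
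*Consequently, the output of any $(N,q)$-method on $C$ agrees with an uninformed point, except with probability at most $qNP_\delta$.*

**Proof.** Fix $w_1,\dots,w_{k-1}$, and let $W$ be the orthogonal complement of their complex span in $E$. The set $C_k$ has the form $K(w_k)$ of Theorem 4.2, with $K=C_{k-1}$. The assumed point satisfies the new constraint strictly. After rescaling, the theorem shows that $x=Q(C_k)$ obeys
$$\langle Uw_k,x\rangle\le\delta R,$$
except with the probability in (4.4) for $\nu=d-2N$.

Now condition on $w_k$ too, which fixes $x$. Each $w_j$ with $j>k$ is uniform on the unit sphere of a complex subspace of real dimension at least $d-2N$. By (4.1), the at most $2N$ inequalities
$$-\langle w_j,x\rangle\le\delta R,\qquad\langle Uw_j,x\rangle\le\delta R\qquad(j>k)$$
all hold, except with probability at most $4Ne^{-(d-2N)\delta^2/2}$. Outside these exceptional events, $h_j(x)\le(1+\Gamma)\delta R\le\eta$ for every $j>k$. Then $x\in C$, and Proposition 2.2(c) gives $Q(C)=x$. This proves (5.4).

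Consider an auxiliary run of the method, with the same seed, in which round $k$ is answered using $C_k$. The rules chosen in that round depend only on the seed and $w_1,\dots,w_{k-1}$, so (5.4) applies to each of them. The output of this run is uninformed. Except with probability at most $qNP_\delta$, every answer in it equals the answer on $C$, and then the two runs coincide by induction on the rounds. □

To locate the solution, define
$$\zeta=e^{i\theta}(1-i\rho e^{i\varphi}),\qquad y=\sum_{k=1}^N\rho^{k-1}\zeta w_k.$$
Formula (1.3) gives
$$\rho\sin(\theta+\varphi)=\cos\varphi-\cos\theta,\qquad\sin(\theta-\varphi)=\rho(\cos\theta+\cos\varphi).$$
It follows that
$$\begin{aligned}\langle w_k,\zeta w_k\rangle&=\cos\theta+\rho\sin(\theta+\varphi)=\cos\varphi,\\ \langle Uw_k,\zeta w_k\rangle&=\sin(\theta-\varphi)-\rho\cos\theta=\rho\cos\varphi.\end{aligned}$$
Hence
$$h_1(y)=\dots=h_N(y)=0,\qquad\langle Uw_N,y\rangle=\rho^N\cos\varphi. \tag{5.5}$$
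Moreover $e^{-i\theta}y=\sum_{k\le N}\rho^{k-1}(w_k-\rho Uw_k)$. By (5.1), every $x\in E$ therefore satisfies
$$\langle My,x\rangle=\cos\varphi-\sum_{k=1}^N\rho^{k-1}h_k(x)-\rho^N\langle Uw_N,x\rangle. \tag{5.6}$$

**Theorem 5.2 (lower bound with strong monotonicity).** *Assume* (B) *with $\mu>0$. Let $\varepsilon\in(0,1)$ and*
$$\delta=\frac{\varepsilon^2\rho^{2N}\cos\theta}{8(N+1)}.$$
*For every $(N,q)$-method there is a nonempty, compact, convex set $C$ in the unit ball of $\|\cdot\|_H$ such that, with probability at least $1-(qN+1)P_\delta$,*
$$\|z-\bar x\|_H\ge(1-\varepsilon)\rho^N. \tag{5.7}$$

**Proof.** In (5.2) take $R=\Gamma=(\cos\varphi/\cos\theta)^{1/2}$. Put
$$u=e^{i\theta}w_{N+1},\qquad x^*=y+\Gamma\rho^Nu.$$
By (5.5), $h_{N+1}(x^*)=\rho^N(\cos\varphi-\Gamma^2\cos\theta)=0$, so all the $h_k$ vanish at $x^*$. From (5.1) and (5.6),
$$\langle Mx^*,x\rangle=\cos\varphi-\sum_{k=1}^{N+1}\rho^{k-1}h_k(x)\qquad(x\in E). \tag{5.8}$$
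Taking $x=x^*$ gives $\cos\theta\,\|x^*\|^2=\cos\varphi$, that is, $\|x^*\|=R$. Thus $x^*\in C$ and Proposition 5.1 applies.

The solution $\bar x$ on $C$ is close to $x^*$. Indeed, (1.1), (5.8) and $\rho<1$ give
$$\cos\theta\,\|\bar x-x^*\|^2\le\langle Mx^*,x^*-\bar x\rangle=\sum_{k=1}^{N+1}\rho^{k-1}h_k(\bar x)\le(N+1)\eta.$$
Since $\eta=2R^2\delta$, this means that $\|\bar x-x^*\|\le\frac12\varepsilon\rho^NR$.

Let $z'$ be an uninformed point and let $z''$ be its projection on the ball of radius $R$. By (4.1), $\langle u,z''\rangle\le\delta R$ except with probability at most $P_\delta$. When this inequality holds,
$$\begin{aligned}\|z'-\bar x\|\ge\|z''-\bar x\|&\ge\langle u,x^*-z''\rangle-\|\bar x-x^*\|\\&\ge R\big(\rho^N-\delta-\tfrac12\varepsilon\rho^N\big)\ge(1-\varepsilon)\rho^NR.\end{aligned}$$
By Proposition 5.1, the actual output obeys this bound except with probability at most $(qN+1)P_\delta$, taken over the seed and the vectors $w_k$. By averaging, some fixed choice of the vectors gives the same bound over the seed alone. Rescaling to the unit ball proves (5.7). □

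**Theorem 5.3 (lower bound without strong monotonicity).** *Assume* (B) *with $\mu=0$. Let $\varepsilon\in(0,1)$ and*
$$\delta=\frac{\varepsilon^2\cos\varphi}{160N(N+2)}.$$
*For every $(N,q)$-method there is a nonempty, compact, convex set $C$ in the unit ball of $\|\cdot\|_H$ such that, with probability at least $1-(qN+1)P_\delta$, either $z\notin C$ or*
$$\operatorname{gap}(z)\ge(1-\varepsilon)\frac{\kappa(1-\sin\varphi)}{2N\cos\varphi}. \tag{5.9}$$

**Proof.** Here $\theta=\pi/2$, $\rho=1$ and $|\zeta|^2=2(1+\sin\varphi)$. Take
$$\Gamma=\frac{4\sqrt{5N}}\varepsilon,\qquad y^*=y+\frac{\cos\varphi}\Gamma\,w_{N+1},\qquad R=\|y^*\|.$$
All the $h_k$ vanish at $y^*$ by (5.5), so $y^*\in C$ and Proposition 5.1 applies. Since $R^2=2N(1+\sin\varphi)+\Gamma^{-2}\cos^2\varphi\le5N$, we have
$$R^2\le\Big(1+\frac\varepsilon2\Big)2N(1+\sin\varphi),\qquad\frac R\Gamma\le\frac\varepsilon4,\qquad(N+2)\eta\le\frac{\varepsilon\cos\varphi}4.$$

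Let $z'$ be uninformed. By (4.1), except with probability at most $P_\delta$, either $\|z'\|>R$ or $\langle w_{N+1},z'\rangle\le\delta R$. Suppose this holds and $z'\in C$. The last constraint then gives
$$\langle Uw_N,z'\rangle\le\eta+\Gamma\delta R\le2\eta.$$
Using the antisymmetry of $M$, together with (5.1) and (5.6), we obtain
$$\operatorname{gap}(z')\ge\langle My^*,z'\rangle\ge\cos\varphi-(N+2)\eta-\frac{R\cos\varphi}{\Gamma}\ge\Big(1-\frac\varepsilon2\Big)\cos\varphi.$$
Division by $R^2$ gives (5.9) for $z'$, because $\cos\varphi/(1+\sin\varphi)=(1-\sin\varphi)/\cos\varphi$. Proposition 5.1 and averaging finish the proof as before. □

In Theorem 5.2, the exceptional probability is small once $d$ exceeds a polynomial in $N$, $1/\varepsilon$, $\rho^{-N}$, $\sec\theta$ and $\log q$. With the other parameters fixed, $q$ may therefore be as large as $e^{\gamma d}$ for some $\gamma>0$. The same is true of $q$ in Theorem 5.3.

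**Corollary 5.4 (exact minimax values).** *Fix $N,\mu,\kappa,\varphi$, and let $q_n\ge1$ satisfy $\log q_n=o(n)$. Consider $(N,q_n)$-methods for the problems in $\mathbb R^n$ that satisfy* (A). *If $\mu>0$, then*
$$\lim_{n\to\infty}\ \inf_{\text{methods}}\ \sup_{F,C}\ \mathbb E\,\|z-\bar x\|_H=\left(\frac{\sin\frac12(\theta-\varphi)}{\cos\frac12(\theta+\varphi)}\right)^{\!N}.$$
*If $\mu=0$ and outputs must lie in $C$, then*
$$\lim_{n\to\infty}\ \inf_{\text{methods}}\ \sup_{F,C}\ \mathbb E\operatorname{gap}(z)=\frac{\kappa(1-\sin\varphi)}{2N\cos\varphi}.$$

**Proof.** Theorem 3.1 gives the upper bounds. For the lower bounds, take an antisymmetric $A$ of rank at least $n-1$ such that all nonzero singular values of $H^{-1/2}AH^{-1/2}$ equal $\kappa$. For large $n$, both (A) and (B) hold, with $d=2\lfloor n/4\rfloor$. For fixed $\varepsilon$ we have $(q_nN+1)P_\delta\to0$. Apply Theorem 5.2 or 5.3 and then let $\varepsilon\to0$. □

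This settles the two questions of the introduction in high dimension. With symmetric subproblems, the factor $\sin\theta$ of [5] can be lowered to $\tan(\theta/2)$ and no further, whatever metrics, objectives or memory are used. With asymmetric subproblems, the exact gain is given by (1.3).

## 6. QUANTUM QUERIES.

Estimate (5.4) holds for each rule separately and has an exponentially small right side. That is enough for the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [29], as used in [24].

A *quantum $(N,q)$-method* fixes a finite list $Q_1,Q_2,\dots$ of admissible rules and an encoding $\operatorname{enc}$ of points by bit strings of a fixed length. Both the list and the length may be arbitrarily large. The set $C$ is accessible through the unitary transformation
$$O_C:\ |j,a\rangle\mapsto|j,\ a\oplus\operatorname{enc}(Q_j(C))\rangle.$$
Each of the $N$ rounds applies $O_C$ to $q$ pairs of registers. The initial state and the unitary transformations between rounds do not depend on $C$. A final measurement determines the output.

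**Theorem 6.1 (no quantum improvement).** *Theorems 5.2 and 5.3 hold for quantum $(N,q)$-methods, with the exceptional probability $(qN+1)P_\delta$ replaced by $P_\delta+2N\sqrt{qP_\delta}$.*

**Proof.** Use the same random sets, and consider the auxiliary run that applies $O_{C_k}$ in round $k$. Its state $\Psi_k$ just before that round depends only on $w_1,\dots,w_{k-1}$. Its output is uninformed, so by the proofs above it obeys the asserted bound except with probability at most $P_\delta$.

Decompose $\Psi_k$ orthogonally according to the contents $(j_1,\dots,j_q)$ of the index registers. Both oracles preserve this decomposition. They agree on a component unless one of its $q$ rules has different answers on $C$ and $C_k$. By (5.4),
$$\mathbb E\,\big\|(O_C^{\otimes q}-O_{C_k}^{\otimes q})\Psi_k\big\|^2\le4qP_\delta.$$
Replace the oracles one round at a time. Unitarity and the triangle inequality show that the expected distance between the two final states is at most $2N\sqrt{qP_\delta}$. The total variation distance between the outcomes of a measurement on two unit vectors is at most the distance between those vectors. This gives the stated probability for the random set, and averaging provides a fixed set. □
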